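\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\Qo}{\textup{(Q$^\circ$)}}
\newcommand{\Mo}{\textup{(M$^\circ$)}}
\newcommand{\Po}{\textup{(P$^\circ$)}}
\newcommand{\Lw}{\textup{(L)}}
\newcommand{\Ls}{\textup{(L$^+$)}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Optimal four-point conditions for maxima and Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
We prove that a map from a lattice to a chain attains its maximum if its upper level sets are quasisublattices which, in their own order, are chain-complete downwards and chain-bounded above. Up to ties, no weaker condition on the ranking of $x,y,x\wedge y,x\vee y$ suffices. Among such conditions implied by quasisupermodularity, we find the weakest ones under which Yu's theorems on the existence of a Nash equilibrium, and of a largest one, remain true. The two theorems cannot be merged: every finite game with at least two players extends, with the same pure equilibria, to a countable game satisfying the weaker of each pair of their hypotheses.
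\end{abstract}
{\small\textbf{\textit{Keywords---}} Complementarities, Quasisublattice, Existence of maximum, Nash equilibrium}

\section{Introduction}
In a game with complementarities, one hypothesis does two jobs. It makes best responses rise with the strategies of the opponents. When there is no topology, it is also the reason why best responses exist, since a function on a complete lattice may have no maximum even if all chains are finite. We ask how much complementarity each job requires.

Milgrom and Shannon \cite[Thm.~A4]{MS94} obtain a maximum for quasisupermodular, order upper semicontinuous functions on complete lattices (see \cite[Thm.~5.4]{Yu24b} for a corrected proof). Veinott \cite[Ch.~6, Thm.~41]{Vei92} replaces quasisupermodularity by a superextremality condition. Kukushkin \cite{Kuk12} treats meet- or join-superextremal functions that attain a maximum on every subcomplete chain; see also \cite{Kuk23}. The closest result to ours is due to Yu \cite[Thm.~3.2, Cor.~3.4]{Yu24a}. It concerns meet-superextremal maps whose level sets are chain-complete downwards only \emph{in their own order}, so that the infimum of a chain may depend on the level at which it is computed. From it, Yu derives a Nash equilibrium for meet-superextremal, modular-crossing payoffs \cite[Thm.~4.5]{Yu24a}, and a largest one for weakly pseudo-supermodular, upper-crossing payoffs \cite[Thm.~4.9]{Yu24a}.

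All these variants of quasisupermodularity restrict only the ranking of $x$, $y$, $x\wedge y$ and $x\vee y$. We call them \emph{four-point conditions}. LiCalzi and Veinott \cite{LV92} and Kukushkin \cite{Kuk13b} characterize several of them by monotonicity of maximizers. Here we determine which of them guarantee existence. For a map $f$, consider the pairs with $f(x\vee y)<f(y)<f(x)$. The last column of the table gives the weakest four-point condition, as a requirement on these pairs. The hypotheses \Lw{} and \Ls{} on level sets are Yu's (Definition \ref{df:level}).

\begin{center}\small
\begin{tabular}{lll}
Hypotheses & Conclusion & Weakest condition\\ \hline
\Ls & maximum & $f(x\wedge y)\ge f(y)$\\
\Lw & maximum & $f(x\wedge y)\ge f(x)$\\
\Lw, modular-crossing & equilibrium & $f(x\wedge y)\ge f(x)$\\
\Ls, upper-crossing & equilibrium & $f(x\wedge y)>f(x)$\\
\Ls, upper-crossing & largest equilibrium & $f(x\wedge y)>f(x)$, with ties
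\end{tabular}
\end{center}
``With ties'' means that pairs with $f(x\vee y)<f(y)=f(x)$ are included. The first row is optimal among all four-point conditions, and the others among those implied by quasisupermodularity. Strategy sets are complete lattices, and equilibria are pure.

The first row (Theorems \ref{thm:max} and \ref{thm:maxsharp}) is our main result. It shows that under \Ls, superextremality can be dropped from the existence of maximum. The level sets then need not form a weakly ascending correspondence, so the selection theorem \cite[Thm.~2.2]{Kuk13a} behind Yu's proof is unavailable. We replace it by a lemma on inverse systems whose maps compose only up to an inequality.

The other rows show that Yu's conditions can be weakened only at ties, and in the last row not at all. The fourth row rests on Theorem \ref{thm:embed}: weakly quasisupermodular, upper-crossing games with chain-complete level sets reproduce the equilibria of an arbitrary finite game, and so may have none. No finite game exhibits this failure (Remark \ref{rk:finite}). We do not determine the optimal conditions for the equilibria to form a complete lattice.

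Section \ref{sec:var} defines the conditions. Section \ref{sec:max} treats maxima, and Section \ref{sec:nash} treats games.

\subsection*{Notation and conventions}
Lattices are nonempty. We write $[f\ge c]=\{x\mid f(x)\ge c\}$ and $\dn w=\{x\mid x\le w\}$. A poset $P$ is \emph{chain-complete downwards} (resp.\ \emph{chain-bounded above}) if every nonempty chain in $P$ has an infimum (resp.\ an upper bound) in $P$. For a subset of a lattice, these terms refer to the induced order. A nonempty poset is \emph{filtered} if any two elements have a lower bound in it. We use Zorn's lemma and two classical facts.
\begin{itemize}
\item In a poset that is chain-complete downwards, every filtered subset has an infimum \cite{Mar76}.
\item An increasing self-map $r$ of a complete lattice has a largest fixed point, equal to $\sup\{s\mid s\le r(s)\}$ \cite[Thm.~1]{Tar55}.
\end{itemize}

\section{Variants of superextremality}\label{sec:var}
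Let $f:X\to C$ be a map from a lattice to a chain. Let $D=\{0,a,b,1\}$ be the lattice with $a\wedge b=0$ and $a\vee b=1$.

\begin{df}
The \emph{pattern} of an incomparable pair $x,y\in X$ is the total preorder on $D$ that ranks $0,a,b,1$ as $f$ ranks $x\wedge y,x,y,x\vee y$, taken up to exchanging $a$ and $b$. A \emph{four-point condition} is a set $\cA$ of patterns. The map $f$ \emph{satisfies} $\cA$ if all its patterns lie in $\cA$.
\end{df}
Every pattern is realized by a function on $D$, so implication between four-point conditions is inclusion of sets. Recall that $f$ is \emph{quasisupermodular} if $f(x)\ge f(x\wedge y)$ implies $f(x\vee y)\ge f(y)$, and likewise with strict inequalities. This holds automatically for comparable pairs, so it is a four-point condition. If $C=\R$, then every incomparable pair with
\begin{equation}\label{eq:super}
f(x)+f(y)\le f(x\wedge y)+f(x\vee y)
\end{equation}
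has a quasisupermodular pattern.

\begin{df}
The map $f$ satisfies (Q), (M) or (P) if for all $x,y$ with $f(x\vee y)<f(y)\le f(x)$ one has, respectively,
\[
f(x\wedge y)\ge f(y),\qquad f(x\wedge y)\ge f(x),\qquad f(x\wedge y)>f(x).
\]
It satisfies \Qo, \Mo{} or \Po{} if the corresponding inequality holds for all $x,y$ with $f(x\vee y)<f(y)<f(x)$.
\end{df}
Condition (M) is meet-superextremality, and (P) is weak pseudo-supermodularity \cite[Def.~2.1]{Yu24a}. Condition (Q) says that every set $[f\ge c]$ is a \emph{quasisublattice}: with any two elements, it contains their meet or their join. One has
\[
\text{quasisupermodular}\Rightarrow\text{(P)}\Rightarrow\text{(M)}\Rightarrow\text{(Q)},\qquad \text{\Po}\Rightarrow\text{\Mo}\Rightarrow\text{\Qo}.
\]
Conditions (Q) and \Qo{} are unchanged when the order of $X$ is reversed.

\begin{df}\label{df:level}
Suppose that every nonempty set $[f\ge c]$ is chain-complete downwards. If each of them has a maximal element, then $f$ satisfies \Lw. If each of them is chain-bounded above, then $f$ satisfies \Ls.
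\end{df}
By Zorn's lemma, \Ls{} implies \Lw. In \cite{Yu24a}, Corollary 3.4 and Theorem 4.5 use \Lw, while Theorems 4.9 and 4.11 use \Ls.

Call $z\in X$ a \emph{peak} of $f$ if $f(z')<f(z)$ for all $z'>z$. Every maximal element of an upper level set is a peak.

\begin{lm}\label{lm:peak}
Let $z$ be a peak, and let $f(x)>f(z)$.
\begin{enumerate}
\item Under \Qo, one has $f(x\wedge z)\ge f(z)$.
\item Under \Mo, one has $f(x\wedge z)\ge f(x)$.
\item Under \Po, one has $x\le z$ or $f(x\wedge z)>f(x)$.
\end{enumerate}
Under \textup{(Q)}, \textup{(M)}, \textup{(P)} respectively, the same holds when $f(x)=f(z)$.
\end{lm}
\begin{proof}
This is clear if $x\le z$. Otherwise $x\vee z>z$, so $f(x\vee z)<f(z)$ and the definition applies with $y=z$.
\end{proof}

\section{Existence of maximum}\label{sec:max}
A nonempty chain $K\subset X$ is \emph{maximizing} if for all $k\in K$ and $x\in X$, there is $k'\in K$ with $k'\ge k$ and $f(k')\ge f(x)$.

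\begin{thm}\label{thm:max}
Let $f:X\to C$ be a map from a lattice to a chain.
\begin{enumerate}
\item\label{it:chain} If $f$ satisfies \Qo{} and \Lw, then it has a maximizing chain.
\item\label{it:Q} If $f$ satisfies \Qo{} and \Ls, then it attains its maximum.
\item\label{it:M} If $f$ satisfies \Mo{} and \Lw, then it attains its maximum.
\end{enumerate}
\end{thm}
\begin{proof}
A maximizer forms a maximizing chain by itself, so we may suppose throughout that $f$ has no maximum. Let $I\subset C$ be the set of values of $f$ at peaks. By \Lw, it is cofinal in $f(X)$, so it has no largest element. For $\alpha\in I$, put $L_\alpha=[f\ge\alpha]$ and choose a peak $z_\alpha$ with $f(z_\alpha)=\alpha$.

\ref{it:chain}. For $\alpha<\beta$ in $I$, Lemma \ref{lm:peak} shows that $\pi_{\alpha\beta}(x)=x\wedge z_\alpha$ defines an increasing map $L_\beta\to L_\alpha$. Its values are at most $z_\alpha$, and $\pi_{\alpha\beta}\pi_{\beta\gamma}\le\pi_{\alpha\gamma}$. Lemma \ref{lm:lax} below gives $x_\alpha\in L_\alpha$ with $x_\alpha\le x_\beta\wedge z_\alpha\le x_\beta$ whenever $\alpha<\beta$. Then $\{x_\alpha\}_{\alpha\in I}$ is a maximizing chain.

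\ref{it:Q}. The union of a nonempty nested family of maximizing chains is a maximizing chain. By Part \ref{it:chain} and Zorn's lemma, there is a maximizing chain $K$ that is maximal under inclusion. Let $U$ be the set of upper bounds of $K$ in $X$. It is closed under meets and joins.

Let $L=[f\ge c]$ be nonempty. Then $K\cap L$ is cofinal in $K$. It has an upper bound in $L$, so $U\cap L$ is nonempty. Let $\Gamma$ be a nonempty chain in $U\cap L$. Every element of $K\cap L$ is a lower bound of $\Gamma$ in $L$, so $\inf_L\Gamma\in U$. Every upper bound of $\Gamma$ in $L$ also lies in $U$. Therefore, $f|_U$ satisfies \Ls{} as well as \Qo, and $f(U)$ is cofinal in $f(X)$.

By Part \ref{it:chain}, $f|_U$ has a maximizing chain $K'$. Then $K\cup K'$ is a maximizing chain for $f$, so $K'\subset K\cap U$. Thus $K$ has a largest element. As $K$ is maximizing, this element maximizes $f$, a contradiction.

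\ref{it:M}. Call a nonempty set $A\subset X$ \emph{good} if for every $\alpha\in I$, any two elements of $A$ have a lower bound in $A\cap L_\alpha$. For a finite nonempty $F\subset I$, start from $z_{\max F}$ and take meets with the other $z_\alpha$, $\alpha\in F$, one at a time. Lemma \ref{lm:peak} gives $\bigwedge_{\alpha\in F}z_\alpha\in L_{\max F}$. So these finite meets form a good set. By Zorn's lemma, there is a good set $A$ that is maximal under inclusion.

The set $A\cap L_\alpha$ is filtered. Its infimum $m_\alpha$ in $L_\alpha$ is the largest lower bound of $A$ lying in $L_\alpha$. Hence $m_\beta\le m_\alpha$ for $\alpha<\beta$, and $A\cup\{m_\alpha\}_{\alpha\in I}$ is good. By maximality, each $m_\alpha$ lies in $A$, so it is the least element of $A$. This element belongs to every $L_\alpha$, so it maximizes $f$, a contradiction.
\end{proof}

The proof of Lemma \ref{lm:lax} first shrinks the maps until they compose exactly, and then shrinks a family of points. Passing to a minimal family of points is an idea from the proof of \cite[Thm.~3.2]{Yu24a}. Taking an extremal element in a poset of maps is familiar from Pataraia's fixed point argument (see \cite[Thm.~3.2]{BL12}).

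\begin{lm}\label{lm:lax}
Let $I$ be a nonempty chain without largest element. For $\alpha\in I$, let $L_\alpha$ be a poset that is chain-complete downwards, and let $z_\alpha\in L_\alpha$. For $\alpha<\beta$, let $\pi_{\alpha\beta}:L_\beta\to L_\alpha$ be an increasing map with values at most $z_\alpha$. Suppose that
\begin{equation}\label{eq:lax}
\pi_{\alpha\beta}\pi_{\beta\gamma}\le\pi_{\alpha\gamma}\qquad(\alpha<\beta<\gamma).
\end{equation}
Then there are $x_\alpha\in L_\alpha$ with $x_\alpha\le\pi_{\alpha\beta}(x_\beta)$ for all $\alpha<\beta$.
\end{lm}
\begin{proof}
By a \emph{system} we mean a family of increasing maps $L_\beta\to L_\alpha$ $(\alpha<\beta)$ satisfying \eqref{eq:lax}. Order the systems pointwise. Let $\{\rho^j\}$ be a nonempty chain of systems, and let $\bar\rho$ be its pointwise infimum. Its maps are increasing, and $\bar\rho_{\alpha\beta}\bar\rho_{\beta\gamma}\le\rho^j_{\alpha\beta}\rho^j_{\beta\gamma}\le\rho^j_{\alpha\gamma}$ for every $j$. So $\bar\rho$ is a system. By Zorn's lemma, there is a minimal system $\rho\le\pi$.

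We claim that
\begin{equation}\label{eq:exact}
\rho_{\alpha\beta}\rho_{\beta\gamma}=\rho_{\alpha\gamma}\qquad(\alpha<\beta<\gamma).
\end{equation}
For $F=\{\alpha_0<\dots<\alpha_n\}\subset I$ with $n\ge1$, put $\rho_F=\rho_{\alpha_0\alpha_1}\cdots\rho_{\alpha_{n-1}\alpha_n}$. If $F\subset F'$ have the same endpoints, then $\rho_{F'}\le\rho_F$ by \eqref{eq:lax} and monotonicity. So the following infimum is taken over a filtered subset of $L_\alpha$:
\[
\sigma_{\alpha\beta}(x)=\inf\{\rho_F(x)\mid \min F=\alpha,\ \max F=\beta\}.
\]
The maps $\sigma_{\alpha\beta}$ are increasing, and $\sigma\le\rho$. Let $\alpha<\beta<\gamma$, and let $F$ have endpoints $\alpha,\gamma$. Split $F\cup\{\beta\}$ into $F_1$ with endpoints $\alpha,\beta$ and $F_2$ with endpoints $\beta,\gamma$. Then
\[
\sigma_{\alpha\beta}\sigma_{\beta\gamma}\le\rho_{F_1}\rho_{F_2}=\rho_{F\cup\{\beta\}}\le\rho_F.
\]
Taking the infimum over $F$ shows that $\sigma$ is a system. By minimality, $\sigma=\rho$. Hence $\rho_{\alpha\gamma}=\sigma_{\alpha\gamma}\le\rho_{\alpha\beta}\rho_{\beta\gamma}$, which proves \eqref{eq:exact}.

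Let $E$ be the set of $y\in\prod_\alpha L_\alpha$ with $\rho_{\alpha\beta}(y_\beta)\le y_\alpha$ for all $\alpha<\beta$. It contains $(z_\alpha)_\alpha$. As the maps are increasing, it is closed under coordinatewise infima of nonempty chains. So $E$ has a minimal element $x$. By \eqref{eq:exact},
\[
\rho_{\alpha\gamma}(x_\gamma)=\rho_{\alpha\beta}\rho_{\beta\gamma}(x_\gamma)\le\rho_{\alpha\beta}(x_\beta)\qquad(\alpha<\beta<\gamma).
\]
Thus $(\rho_{\alpha\gamma}(x_\gamma))_{\gamma>\alpha}$ is a decreasing family in $L_\alpha$. Let $x'_\alpha\le x_\alpha$ be its infimum. For $\alpha<\beta<\gamma$, one has
\[
\rho_{\alpha\beta}(x'_\beta)\le\rho_{\alpha\beta}\rho_{\beta\gamma}(x_\gamma)=\rho_{\alpha\gamma}(x_\gamma).
\]
The indices $\gamma>\beta$ are cofinal in $I$, so $\rho_{\alpha\beta}(x'_\beta)\le x'_\alpha$. Therefore $x'\in E$, and $x'=x$ by minimality. Finally, $x_\alpha=x'_\alpha\le\rho_{\alpha\beta}(x_\beta)\le\pi_{\alpha\beta}(x_\beta)$.
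\end{proof}

\begin{rk}
If $X$ is complete and the level sets contain the suprema and infima in $X$ of their nonempty chains, then Theorem \ref{thm:max} \ref{it:Q} is much easier: one can use $\sup_\alpha\inf_{\beta\ge\alpha}z_\beta$. Under \Ls{} alone, this point need not lie in any $L_\alpha$.
\end{rk}

Theorem \ref{thm:maxsharp} shows that both existence statements are optimal. In particular, passing from \Ls{} to \Lw{} changes the amount of complementarity needed.

\begin{thm}\label{thm:maxsharp}
Let $\cA$ be a four-point condition.
\begin{enumerate}
\item\label{it:sharpQ} Every map satisfying $\cA$ and \Ls{} attains its maximum if and only if $\cA$ implies \Qo.
\item\label{it:sharpM} Suppose that quasisupermodularity implies $\cA$. Every map satisfying $\cA$ and \Lw{} attains its maximum if and only if $\cA$ implies \Mo.
\end{enumerate}
In both parts, the counterexamples are real functions on complete lattices.
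\end{thm}
\begin{proof}
Theorem \ref{thm:max} gives the ``if'' parts.

\ref{it:sharpQ}. Suppose that $\cA$ contains a pattern with $\max\{f(x\wedge y),f(x\vee y)\}<f(y)<f(x)$. Let $X$ be an antichain $\{e_n\}_{n\ge2}$ with a bottom $\bot$ and a top $\top$ adjoined (the lattice of \cite[Example 4.4]{Yu24b}). Put $f(e_n)=n$. Choose $f(\bot),f(\top)\in\{0,1\}$ ranked as the meet and the join are in the pattern. Every incomparable pair has the given pattern, and \Ls{} holds because all chains are finite. There is no maximum.

\ref{it:sharpM}. Suppose that $\cA$ contains a pattern with $f(x\vee y)<f(y)<f(x)$ and $f(x\wedge y)<f(x)$. If $f(x\wedge y)<f(y)$, then Part \ref{it:sharpQ} applies. Otherwise the pattern is
\begin{equation}\label{eq:pattern}
f(x\vee y)<f(y)\le f(x\wedge y)<f(x).
\end{equation}
Let $\epsilon=0$ if the middle relation is an equality, and $\epsilon=1$ if it is strict. On $X=[0,1]^2$, define
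\[
T=\{(p,q)\mid p+q\le1,\ p<1\},\qquad g(p,q)=p-\epsilon q,\qquad f=g+3\cdot\mathbf 1_T.
\]
An incomparable pair has the form $y=(p,q)$, $x=(p',q')$ with $p<p'$ and $q>q'$. The set $T$ is downward closed. If $x,y\in T$ and $x\vee y\notin T$, then the pair has the pattern \eqref{eq:pattern}. In all other cases, $\mathbf 1_T$ satisfies \eqref{eq:super} at this pair. So does $f$, because $g$ is linear. Thus $f$ satisfies $\cA$.

We check \Lw. For $c\le1$, the set $[f\ge c]=T\cup[g\ge c]$ contains $(1,0)$, so it is closed. Hence it contains the suprema and infima of its nonempty chains. For $1<c<4$, the set $[f\ge c]=T\cap[g\ge c-3]$ contains the infima of its nonempty chains. It also contains $(p,1-p)$ for $p<1$ close to $1$, and this point is maximal in $T$. For $c\ge4$, the level set is empty. So $f$ satisfies \Lw{} and does not attain its supremum $4$.
\end{proof}

One may try to go beyond four-point conditions by imposing (Q) only on some pair out of every three elements. Example \ref{eg:plane} shows that this fails, even when every chain has at most four elements.

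\begin{eg}\label{eg:plane}
We use Hall's free projective plane \cite{Hal43}. Start with points $e_1,e_2,\dots$, no lines, and $f(e_n)=n$. At odd stages, for every two points on no common line, add a line through exactly these two. At even stages, for every two lines with no common point, add a point on exactly these two. Give each new object the smaller of the values of its two parents. After countably many stages, adjoin a bottom and a top of value $0$. Incidence makes the result a lattice, on which $f$ is unbounded.

Let $\ell$ be the line through distinct points $x,y$. Either they are the parents of $\ell$, or $\ell$ is a parent of one of them. In both cases, $f(\ell)\ge\min\{f(x),f(y)\}$. The same holds for the meet of two lines. Among any three elements, two are comparable, or both points, or both lines. These two satisfy $\max\{f(x\wedge y),f(x\vee y)\}\ge\min\{f(x),f(y)\}$.
\end{eg}

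\section{Structure of Nash equilibria}\label{sec:nash}
Theorem \ref{thm:modular} treats modular-crossing games, and Theorem \ref{thm:upper} treats upper-crossing games. The main counterexample is Theorem \ref{thm:embed}.

\subsection*{Model}
A \emph{lattice game} consists of a nonempty set $N$ of players, complete lattices $S_i$, chains $C_i$ and payoffs $u_i:S=\prod_{j\in N}S_j\to C_i$. Its \emph{sections} are the maps $u_i(\cdot,t):S_i\to C_i$ with $t\in S_{-i}=\prod_{j\ne i}S_j$. Put $R_i(t)=\argmax u_i(\cdot,t)$. A \emph{Nash equilibrium} is an $s\in S$ with $s_i\in R_i(s_{-i})$ for all $i$.

\begin{df}[{\cite[Def.~4.3]{Yu24a}}]
Consider all $i\in N$, $x<x'$ in $S_i$ and $t<t'$ in $S_{-i}$ with $u_i(x,t)\le u_i(x',t)$. The game is \emph{modular-crossing} if always $u_i(x,t')\le u_i(x',t')$. It is \emph{upper-crossing} if always $u_i(x,t')\le u_i(v,t')$ for some $v\ge x'$.
\end{df}

\begin{lm}\label{lm:cross}
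Let $t\le t'$ in $S_{-i}$. In an upper-crossing game, every peak of $u_i(\cdot,t')$ is a peak of $u_i(\cdot,t)$. In a modular-crossing game, the same holds for the restrictions of these sections to $\dn w$, for every $w\in S_i$.
\end{lm}
\begin{proof}
Let $z<x'$ and $u_i(z,t)\le u_i(x',t)$. Then $u_i(z,t')\le u_i(v,t')$ for some $v\ge x'>z$. In the modular-crossing case, one can take $v=x'$.
\end{proof}

\subsection*{Existence}
Theorem \ref{thm:modular} extends \cite[Thm.~4.5]{Yu24a} from (M) to \Mo, and shows that one can go no further.

\begin{thm}\label{thm:modular}
Let $\cA$ be a four-point condition implied by quasisupermodularity. Every modular-crossing lattice game whose sections satisfy $\cA$ and \Lw{} has a Nash equilibrium if and only if $\cA$ implies \Mo.
\end{thm}
\begin{proof}
If $\cA$ does not imply \Mo, give the function from Theorem \ref{thm:maxsharp} \ref{it:sharpM} to a player whose opponent has a single strategy. There is no best response.

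Now assume \Mo. By Theorem \ref{thm:max} \ref{it:M} and \Lw, every $R_i(t)$ is nonempty, is chain-complete downwards and has a maximal element. Put
\[
K_i(t)=\{w\in S_i\mid R_i(t)\cap\dn w\text{ has a largest element}\}\supset R_i(t).
\]
This set is closed under infima of nonempty chains $\Gamma$. Indeed, the largest elements attached to the members of $\Gamma$ form a chain, whose infimum in $R_i(t)$ is the largest element of $R_i(t)\cap\dn\inf\Gamma$.

Call $z\in S_i$ \emph{admissible} for $\tau\in S_{-i}$ if at every $t\le\tau$ one of the following holds:
\begin{itemize}
\item[(A)] $z\in K_i(t)$;
\item[(B)] $x\wedge z\in K_i(t')$ for all $t'\le t$ and all $x\in R_i(t')$.
\end{itemize}
Either one implies $R_i(t)\cap\dn z\ne\emptyset$. Let $E$ be the set of $s\in S$ such that every $s_i$ is admissible for $s_{-i}$. By (B), it contains $\max S$. Let $\Gamma\subset E$ be a nonempty chain with infimum $s$, and let $t\le s_{-i}$. One of (A), (B) holds at $t$ for the $i$-th coordinates of a coinitial subset of $\Gamma$. By the closure property above, it holds for $s_i$. So $\inf\Gamma\in E$, and $E$ has a minimal element, which we now call $s$.

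Fix $i$, drop it from $R_i,K_i,u_i$, and put $z=s_i$, $\tau=s_{-i}$. Lowering $s_i$ preserves admissibility for the other players. Hence no element strictly below $z$ is admissible for $\tau$. We show that $z\in R(\tau)$.

Let $w\ge z$, and let $m$ be a maximal element of $R(\tau)\cap\dn w$. We claim that for $t\le\tau$ with $m\notin R(t)$,
\begin{equation}\label{eq:cut}
x\wedge m\in R(t')\qquad\text{for all }t'\le t\text{ and }x\in R(t')\cap\dn w.
\end{equation}
By Lemma \ref{lm:cross}, $m$ is a peak of $u(\cdot,t')|_{\dn w}$ for all $t'\le\tau$. So Lemma \ref{lm:peak} gives \eqref{eq:cut} at those $t'$ with $m\notin R(t')$. Since $R(t)\cap\dn w\ne\emptyset$, the case $t'=t$ yields $y\in R(t)$ with $y<m$. Then $u(m,t)<u(y,t)$. By modular-crossing, $u(m,t')<u(y,t')$ for all $t'\le t$, so $m\notin R(t')$. The claim follows.

First, we show that $z\in K(\tau)$. We may assume that (B) holds for $z$ at $\tau$. Take $w=\max S_i$, let $m$ be maximal in $R(\tau)$, and let $t\le\tau$. If $m\in R(t)$, then $m\wedge z$ satisfies (A) at $t$. Otherwise, by \eqref{eq:cut}, it satisfies (B) at $t$. So $m\wedge z$ is admissible for $\tau$, and $z=m\wedge z\in K(\tau)$.

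Second, take $w=z$, let $m$ be the largest element of $R(\tau)\cap\dn z$, and let $t\le\tau$. If $m\in R(t)$, then $m$ satisfies (A) at $t$. Suppose $m\notin R(t)$. Let $t'\le t$ and $z'\in K(t')\cap\dn z$, and let $y$ be the largest element of $R(t')\cap\dn z'$. By \eqref{eq:cut}, $y\wedge m$ is the largest element of $R(t')\cap\dn(z'\wedge m)$, so $z'\wedge m\in K(t')$. Therefore, whichever of (A), (B) holds for $z$ at $t$ also holds for $z\wedge m=m$. Thus $m$ is admissible for $\tau$, and $z=m\in R(\tau)$.
\end{proof}

For upper-crossing games, weak pseudo-supermodularity is exactly the condition for a largest equilibrium. Up to ties, it is needed even for existence.

\begin{thm}\label{thm:upper}
Let $\cA$ be a four-point condition implied by quasisupermodularity. Consider the upper-crossing lattice games whose sections satisfy $\cA$ and \Ls.
\begin{enumerate}
\item\label{it:some} They all have a Nash equilibrium if and only if $\cA$ implies \Po.
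\item\label{it:largest} They all have a largest Nash equilibrium if and only if $\cA$ implies \textup{(P)}.
\end{enumerate}
Both statements remain true with \Lw{} in place of \Ls.
\end{thm}
\begin{proof}
We prove sufficiency under \Lw{} and necessity under \Ls.

\ref{it:some}. Assume \Po. By Theorem \ref{thm:max} \ref{it:M} and \Lw, every $R_i(t)$ is nonempty and has a maximal element. By Lemma \ref{lm:peak}, every peak $z$ of $u_i(\cdot,t)$ has the following property:
\begin{equation}\label{eq:bound}
z\text{ is a maximal element or an upper bound of }R_i(t).
\end{equation}
Property \eqref{eq:bound} passes to infima of nonempty chains. Indeed, a member of such a chain that is maximal in $R_i(t)$ is the least member. If there is no such member, then the infimum is an upper bound of $R_i(t)$.

Let $E$ be the set of $s\in S$ such that $s_i$ satisfies \eqref{eq:bound} for all $i$ and all $t\le s_{-i}$. It contains $\max S$ and is closed under infima of nonempty chains, so it has a minimal element $s$. Suppose that $s_i\notin R_i(s_{-i})$, and let $m$ be maximal in $R_i(s_{-i})$. Then $m<s_i$. By Lemma \ref{lm:cross}, $m$ is a peak of $u_i(\cdot,t)$ for all $t\le s_{-i}$. So $(m,s_{-i})\in E$, contradicting minimality. Hence $s$ is a Nash equilibrium.

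Conversely, suppose that $\cA$ contains a pattern with $f(x\vee y)<f(y)<f(x)$ and $f(x\wedge y)\le f(x)$. If the last inequality is strict, use Example \ref{eg:finite} below. If it is an equality, apply Theorem \ref{thm:embed} below to matching pennies.

\ref{it:largest}. Under \Ls, sufficiency is \cite[Thm.~4.9]{Yu24a}. Under \Lw, let $r_i(t)$ be a maximal element of $R_i(t)$. By (P) and Lemmas \ref{lm:peak} and \ref{lm:cross}, it is an upper bound of $R_i(t')$ for all $t'\le t$. So $r(s)=(r_i(s_{-i}))_i$ is increasing, and every equilibrium satisfies $s\le r(s)$. The largest fixed point of $r$ is the largest equilibrium.

For necessity, by Part \ref{it:some} we may suppose that $\cA$ implies \Po{} but not (P). Then some $f:D\to\R$ satisfying $\cA$ has $f(1)<f(a)=f(b)$ and $f(0)\le f(a)$. It has no largest maximizer. Give it to a player whose opponent has a single strategy.
\end{proof}

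\begin{rk}
The sufficiency proofs use \Lw{} only to obtain a maximal element of $R_i(t)$. Since \Qo{} is self-dual, Theorem \ref{thm:max} \ref{it:Q} and Zorn's lemma also provide one when the level sets are chain-complete upwards and chain-bounded below. So any of the sections may satisfy this reversed hypothesis instead.
\end{rk}

\subsection*{Nonexistence}
\begin{eg}\label{eg:finite}
Let $f:D\to\R$ satisfy $f(1)<f(b)<f(a)$ and $f(0)<f(a)$. Take $S_1=D$ and $S_2=\{0,1\}$. Put $u_1(\cdot,0)=f$, and let $u_1(\cdot,1)$ take the values $1,0,3,2$ at $0,a,b,1$. The latter section satisfies \eqref{eq:super}. Put $u_2(s)=s_2$ if $s_1\ge a$, and $u_2(s)=-s_2$ otherwise.

If $x<x'$ and $f(x)\le f(x')$, then $x=0$. So $u_1$ is upper-crossing, with $v=1$. The payoff $u_2$ is modular-crossing. There is no equilibrium, because
\[
R_1(0)=\{a\},\quad R_2(a)=\{1\},\quad R_1(1)=\{b\},\quad R_2(b)=\{0\}.
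\]
\end{eg}

\begin{rk}
Our references to \cite[Thm.~4.5]{Yu24a} concern its meet-superextremal version. The join-superextremal version, stated there in parentheses, needs the crossing condition to be dualized as well. In Example \ref{eg:finite}, let the two sections of $u_1$ take the values $1,2,1,0$ and $1,1,2,0$ instead. The game is then join-superextremal and modular-crossing, with the same best responses.
\end{rk}

The remaining pattern is
\begin{equation}\label{eq:H}
f(x\vee y)<f(y)<f(x)=f(x\wedge y).
\end{equation}
It satisfies (M). It is the pattern of the function $h$ in \cite[Example 2.10]{Yu24a}, so it is even weakly quasisupermodular in Yu's sense. Hence Theorem \ref{thm:embed} shows that upper-crossing cannot replace the crossing hypothesis in either \cite[Thm.~4.5]{Yu24a} or \cite[Thm.~4.11]{Yu24a}, even if one asks only for existence.

\begin{thm}\label{thm:embed}
Let $G$ be a finite normal form game with at least two players and real payoffs. Then $G$ extends to an upper-crossing lattice game with the same players, countable strategy sets and real payoffs, such that:
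\begin{enumerate}
\item every pattern of every section is quasisupermodular or is \eqref{eq:H};
\item every nonempty upper level set of every section is chain-complete both downwards and upwards;
\item the Nash equilibria are exactly those of $G$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Y_i$ and $g_i$ be the strategy sets and payoffs of $G$. After a translation, which can be undone at the end, we may assume $g_i\ge0$. Order each $Y_i$ as a chain. Let $W=\{0,1\}\times\{0,-1,-2,\dots\}$ with the product order, and write $p_n=(0,-n)$ and $q_n=(1,-n)$. Let $S_i=Y_i\sqcup W$, with $Y_i$ below $W$. This lattice has a least element and no infinite strictly increasing sequence, so it is complete. Its incomparable pairs are $\{p_m,q_n\}$ with $m<n$, with meet $p_n$ and join $q_m$.

For $t\in S_{-i}$, let $d(t)$ be the least $n$ such that some coordinate of $t$ is $p_n$ or $q_n$. Put $d(t)=\infty$ if there is none. Then $t\le t'$ implies $d(t)\ge d(t')$. If $d(t)=\infty$, define
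\[
u_i(y,t)=g_i(y,t)\ \ (y\in Y_i),\qquad u_i(p_n,t)=\max_{Y_i}g_i(\cdot,t),\qquad u_i(q_n,t)=-2^{-n}.
\]
If $d(t)<\infty$, define
\[
u_i(x,t)=\begin{cases}
-2^{-n}&\text{if }x=q_n,\ n\le d(t)+1,\\
-1-2^{-n}&\text{if }x=p_n,\ n\le d(t)+1,\\
-3&\text{otherwise.}
\end{cases}
\]

\emph{Patterns.} Consider $x=p_m$ and $y=q_n$ with $m<n$. If $d(t)=\infty$, then the pattern is \eqref{eq:H}. If $d(t)<\infty$, then $u_i(q_k,t)-u_i(p_k,t)$ is $1$ for $k\le d(t)+1$ and $0$ afterwards. It is weakly decreasing in $k$, so \eqref{eq:super} holds.

\emph{Level sets.} Every nonempty chain in $S_i$ has a largest element, which gives chain-completeness upwards. If $d(t)<\infty$, then every level set is finite or equal to $S_i$. If $d(t)=\infty$, then every nonempty level set $L$ meets $Y_i$. A nonempty chain in $L$ without least element is an infinite subset of $W$, and has no lower bound in $W$. Its infimum in $L$ is therefore $\max(L\cap Y_i)$.

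\emph{Upper-crossing.} Let $t<t'$ and $x<x'$ with $u_i(x,t)\le u_i(x',t)$. Every $q_n$ with $n\le d(t)+1$ is a peak of $u_i(\cdot,t)$, so $x$ is none of these.
\begin{itemize}
\item Suppose $d(t')<\infty$. As $d(t')\le d(t)$, one has $u_i(x,t')<-1=u_i(q_0,t')$. Take $v=q_0=\max S_i$.
\item Suppose $d(t')=\infty$. Then $d(t)=\infty$, so $x$ is not any $q_n$. Hence $u_i(x',t)\ge u_i(x,t)\ge0$, and $x'$ is not any $q_n$ either. Take $v=p_0$, which is at least $x'$ and lies in $R_i(t')$.
\end{itemize}

\emph{Equilibria.} If $d(t)=\infty$, then $R_i(t)\cap Y_i$ is the set of best responses in $G$. So the equilibria in $\prod_iY_i$ are those of $G$. If $d(t)<\infty$, then $R_i(t)=\{q_{d(t)+1}\}$. Suppose that an equilibrium $s$ has a coordinate in $W$. Choose $j$ with $s_j\in\{p_n,q_n\}$ and $n$ least possible. Every other player then plays $q_{n+1}$. Hence $s_j=q_{n+2}$, a contradiction.
\end{proof}

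\begin{rk}\label{rk:finite}
The construction has to use infima that differ from those of $S_i$. Suppose that the sections of an upper-crossing lattice game satisfy (M) and \Lw, and that their level sets contain the infima in $S_i$ of their nonempty chains. (The hypotheses on level sets are automatic for finite $S_i$.) Then there is a Nash equilibrium.

Indeed, let $r_i(t)$ be the infimum of all peaks of $u_i(\cdot,t)$. By Lemma \ref{lm:cross}, $r_i$ is increasing. The set $B=\{x\in R_i(t)\mid x\ge r_i(t)\}$ contains the maximal elements of $R_i(t)$ and is closed under infima of nonempty chains. So it has a minimal element $x$. For every peak $z$, Lemma \ref{lm:peak} gives $x\wedge z\in B$, so $x\le z$. Thus $r_i(t)=x\in R_i(t)$, and Tarski's theorem applies to $s\mapsto(r_i(s_{-i}))_i$.
\end{rk}

\begin{thebibliography}{Kuk13b}
\bibitem[BL12]{BL12} A.~Bauer and P.~L.~Lumsdaine. On the Bourbaki--Witt principle in toposes. arXiv:1201.0340, 2012.
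\bibitem[Hal43]{Hal43} M.~Hall. Projective planes. \emph{Transactions of the American Mathematical Society} 54 (1943), 229--277.
\bibitem[Kuk12]{Kuk12} N.~S.~Kukushkin. On the existence of optima in complete chains and lattices. \emph{Journal of Optimization Theory and Applications} 154 (2012), 759--767.
\bibitem[Kuk13a]{Kuk13a} N.~S.~Kukushkin. Increasing selections from increasing multifunctions. \emph{Order} 30 (2013), 541--555.
\bibitem[Kuk13b]{Kuk13b} N.~S.~Kukushkin. Monotone comparative statics: changes in preferences versus changes in the feasible set. \emph{Economic Theory} 52 (2013), 1039--1060.
\bibitem[Kuk23]{Kuk23} N.~S.~Kukushkin. Maximizing a preference relation on complete chains and lattices. MPRA Paper 119148, 2023.
\bibitem[LV92]{LV92} M.~LiCalzi and A.~F.~Veinott. Subextremal functions and lattice programming. Working paper, 1992.
\bibitem[Mar76]{Mar76} G.~Markowsky. Chain-complete posets and directed sets with applications. \emph{Algebra Universalis} 6 (1976), 53--68.
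\bibitem[MS94]{MS94} P.~Milgrom and C.~Shannon. Monotone comparative statics. \emph{Econometrica} 62 (1994), 157--180.
\bibitem[Tar55]{Tar55} A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5 (1955), 285--309.
\bibitem[Vei92]{Vei92} A.~F.~Veinott. \emph{Lattice programming}. Unpublished notes, 1992. Cited as reported in \cite{Yu24a}.
\bibitem[Yu24a]{Yu24a} L.~Yu. Nash equilibria of games with generalized complementarities. arXiv:2407.00636, 2024.
\bibitem[Yu24b]{Yu24b} L.~Yu. Nash equilibria of quasisupermodular games. arXiv:2406.13783, 2024.
\end{thebibliography}
\end{document}
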